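# Using Hubs to Estimate Peer Influence under Latent Homophily: Near-Minimax Rates in Sparse Degree-Corrected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How accurately can peer influence be estimated from one network of bounded average degree, when unobserved traits drive ties, treatments and outcomes? A typical person has too few ties for an embedding to reveal her traits. We show that it is enough to embed her most popular friends. We work in a degree-corrected latent attribute model with conditionally independent ties, expected degrees up to order $\sqrt n$, bounded outcomes, and overlap of traits across popularity levels and treatments. No smoothness, rank, dimension or linearity condition is imposed. For every popularity sequence in this model, the minimax error for the average peer effect is $\kappa^{-1/2}$ up to logarithmic factors. Here $\kappa$ is the mean squared popularity, which has the order of the mean degree of a random friend. Under a power law with exponent $\tau>2$, a polynomial rate is therefore possible exactly when $\tau<3$. The rate is then $n^{-(3-\tau)/4}$ up to logarithms, and it is attained by weights computed from a linear program.

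## 1 Introduction

This paper asks when the structure of a social network lets us separate peer influence from homophily, and with what accuracy.

**Example.** A town wants to know whether rooftop solar panels spread through friendships. It records who is friends with whom, whether household $j$ had panels last year, $T_j$, and a measure $Y_i$ of household $i$'s interest in them this year. Unrecorded traits $C_i$, such as wealth or environmental concern, affect adoption, interest and the choice of friends. Most households name a handful of friends. A few are known to hundreds.

An association between $T_j$ and $Y_i$ across ties may reflect influence, or it may reflect the traits that created the ties. Without restrictions on tie formation the two cannot be told apart [ST11]. The standard response is to estimate each $C_i$ from the network and adjust for the estimate. McFowland and Shalizi [MS23] justify this for linear outcomes and parametric networks in which latent positions can be recovered. Cristali and Veitch [CV22] formulate a nonparametric version. They identify the effect from node embeddings that satisfy a sufficiency condition, argue informally that learned embeddings satisfy it, and leave statistical inference open.

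Sparse networks are an obstacle to this program. Recovering $C_i$ requires $i$ to have many friends. Observing $i$ under a prescribed exposure, such as all friends treated, requires her to have few.

The two requirements can be placed on different people. When degrees are heavy tailed, many people with few friends are tied to a hub, and the ties among hubs are dense enough to learn from. We weight the treated hubs so that, to a person of almost any latent type, they look like the whole pool of potential friends. Nobody's traits are estimated.

Our setting is a degree-corrected network of bounded average degree, with an arbitrary bounded kernel and an overlap condition (Section 2). Let $\theta_i\le\sqrt n$ be the popularity of node $i$ and let $\kappa=n^{-1}\sum_i\theta_i^2$. The argument has three parts.

1. We show that weights which balance the observed ties among hubs also balance latent traits for the rest of the population (Theorem 1).

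2. We turn these weights into estimators. The average peer effect is estimated with error $O(\kappa^{-1/2}\log^2 n)$. For power laws with $2<\tau<3$, the full-information estimand of [CV22] is estimated consistently, and its restriction to people with a bounded number of friends is estimated at a polynomial rate (Theorems 2 and 4, Corollary 5).

3. We prove that the worst-case error of every estimator is at least of order $\kappa^{-1/2}\log^{-3}n$, even if the network and treatment models are known (Theorem 3).

Up to logarithms, then, the difficulty of the problem is determined by the strength of the friendship paradox [Fel91].

## 2 Setup

We observe an undirected network on $n$ nodes with adjacency matrix $A$, treatments $T_i\in\{0,1\}$ and outcomes $Y_i$. Write $d_i=\sum_jA_{ij}$ for the degree of $i$ and $s_i=\sum_jA_{ij}T_j$ for its number of treated neighbors.

Fix constants $\Delta\ge1$ and $0<\eta\le1/8$. Each node has an unobserved attribute $C_i$ in an arbitrary standard Borel space, and an unobserved, nonrandom popularity $\theta_i$ with

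$$1\le\theta_i\le\sqrt n,\qquad \frac1n\sum_i\theta_i\le\Delta,\qquad\kappa:=\frac1n\sum_i\theta_i^2 . \tag{2.1}$$

Thus $1\le\kappa\le\Delta\sqrt n$. A node drawn in proportion to popularity has mean popularity between $\kappa/\Delta$ and $\kappa$. We assume the following.

**(A1) Overlap.** The pairs $(C_i,T_i)$ are independent. For some probability measure $\mu$,
$$\mathbb P(C_i\in dy,\,T_i=t)=\pi_i(y,t)\,\mu(dy),\qquad\eta\le\pi_i\le1/\eta .$$

**(A2) Ties.** Given all attributes and treatments, the $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$$p_{ij}=\frac{\theta_i\theta_j}{n}K(C_i,C_j).$$
The kernel $K$ is symmetric and measurable, takes values in $[0,1]$, and satisfies $\int K(x,y)\mu(dy)\ge\eta$ for all $x$. We set $A_{ii}=p_{ii}=0$.

**(A3) Outcomes.** $Y_i\leftarrow f_i(d_i,s_i,C_i,\varepsilon_i)\in[-1,1]$, where the $\varepsilon_i$ are independent of each other and of $(C,T,A)$.

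Let $\mathcal P(\theta)$ be the class of all such models. The attribute space, $\mu$, $K$, $\pi_i$ and $f_i$ are unknown and may change with $n$. Since $\pi_i$ and $f_i$ depend on $i$, popularity can itself be a confounder. Assumption (A1) asks that each type be represented among hubs and in both treatment arms. Assumption (A2) is the nonparametric form of the degree-corrected block model [CL02; KN11]. Assumption (A3) covers every symmetric summary of the neighbors' treatments.

Throughout, $\ell=\log n$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $(\Delta,\eta)$. The letters $c$ and $\Gamma$ denote small and large positive constants of the same kind, which may change from line to line. All results hold for $n\ge n_0(\Delta,\eta)$.

## 3 Formalizing the causal estimands

Let $m_i(d,s)=\mathbb E[f_i(d,s,C_i,\varepsilon_i)\mid C_i]$. Our main target is the *average peer effect*

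$$\beta=\frac1n\sum_{i,j}A_{ij}\big[m_i(d_i,s_i-T_j+1)-m_i(d_i,s_i-T_j)\big]. \tag{3.1}$$

It is the total effect on everyone else of treating one randomly chosen person, and is the in-sample version of the average indirect effect of [HLW22].

For a nonrandom assignment $t^*\in\{0,1\}^n$ and $1\le r\le\infty$, we also consider

$$\psi^{(r)}_{t^*}=\frac1n\sum_i1\{d_i\le r\}\,m_i\Big(d_i,\sum_jA_{ij}t^*_j\Big). \tag{3.2}$$

At $r=\infty$ this is the full-information estimand of [CV22], the mean outcome under $\mathrm{do}(T=t^*)$ with the people and their ties held fixed. For finite $r$ it is the contribution of people with at most $r$ friends.

Write $\mathbf 1$ and $\mathbf 0$ for the assignments that treat everyone and no one. If $m_i(d,s)$ is affine in $s$, with arbitrary person-specific intercepts and slopes, then $\beta=\psi^{(\infty)}_{\mathbf 1}-\psi^{(\infty)}_{\mathbf 0}$. We do not assume this.

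## 4 Causal inference of peer effects using hub embeddings

Assign each node independently and uniformly to one of three roles. The *egos* $\mathcal E$ supply outcomes, the *donors* $\mathcal J$ receive weights, and the *witnesses* $\mathcal W$ are used to check the weights. For a donor or witness $v$, let $d'_v$ be its degree in the bipartite graph between $\mathcal J$ and $\mathcal W$. Given a threshold $D$, let $\mathcal J_D$ and $\mathcal W_D$ be the donors and witnesses with $d'_v\ge D$.

**Definition 1.** *The* hub embedding *of donor $j$ is $\lambda_j=(A_{wj}/d'_w)_{w\in\mathcal W_D}$. The* balancing weights *for $t^*$ are a minimizer $a$ of*

$$\max_{t\in\{0,1\}}\Big\|\sum_{j\in\mathcal J:\,T_j=t}a_j\lambda_j-3\sum_{j\in\mathcal J:\,t^*_j=t}\lambda_j\Big\|_\infty \tag{4.1}$$

*subject to $0\le a_j\le n\ell/(|\mathcal J_D|\,d'_j)$ for $j\in\mathcal J_D$, and $a_j=0$ for all other nodes.*

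This is a linear program. Among minimizers we choose the one of least Euclidean norm. If $\mathcal J_D$ or $\mathcal W_D$ is empty we set $a=0$.

To see what the weights should achieve, put $\alpha_j=\theta_ja_j/n$ and

$$\Lambda_t(x)=\frac1n\sum_{j:\,t^*_j=t}\theta_j\,\mathbb EK(x,C_j),\qquad\Lambda^a_t(x)=\sum_{j:\,T_j=t}\alpha_jK(x,C_j).$$

Per unit of popularity, $\Lambda_t(x)$ is the rate at which a person of type $x$ acquires friends who *would have* treatment $t$ under the intervention. The function $\Lambda_t^a(x)$ is the weighted rate at which she acquires friends who *do have* treatment $t$. If these agree as functions of the unobserved $x$, weighting mimics the intervention within every latent type.

**Definition 2.** *Let $N(x)=|\{i:\theta_i\ge x\}|$ and $\gamma=\max(4/\eta^2,2\Delta)$. For a threshold $D$, set*
$$H=N(\gamma D),\qquad B=HD^2/n.$$
*The threshold is* admissible *if $N(D/\gamma)\le2\gamma^4H$ and $B\ge\ell^3$.*

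Here $H$ counts the hubs, and $B$ measures how many ties a hub has to other hubs.

**Theorem 1** (Observed balance implies latent balance). *Assume (2.1), (A1) and (A2), and let $D$ be admissible. There is an event $\Omega$ of probability at least $1-n^{-3}$ on which*

$$\max_t\|\Lambda^a_t-\Lambda_t\|_{L^2(\mu)}\lesssim\frac{\ell^{3/2}}{\sqrt B},\qquad 0\le\alpha_j\lesssim\frac\ell H\,1\{\theta_j\ge D/\gamma\}\quad\text{for all }j.$$

*The event depends only on the roles, the attributes and treatments of donors and witnesses, and the ties between these two groups.*

*Proof sketch.* By overlap, suitable importance weights nearly solve (4.1), so the minimizer does too. The cap on the weights keeps them from fitting the noise in the ties. The witnesses cover the whole attribute space, so balance at their attributes extends to balance in $L^2(\mu)$. The full proof is in Appendix A. □

## 5 Estimation of peer influence

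The procedure is as follows.

**Step 1.** Assign the roles and compute the hub embeddings.

**Step 2.** Solve (4.1). Let $a$ be the weights for $t^*$, and let $a^{\mathbf 1}$ and $a^{\mathbf 0}$ be the weights for $\mathbf 1$ and $\mathbf 0$.

**Step 3.** Weight each ego's outcome using the weights of her friends:

$$\hat\beta=\frac3n\sum_{i\in\mathcal E}Y_i\sum_jA_{ij}\big(a_j^{\mathbf 1}-a_j^{\mathbf 0}\big),\qquad\hat\psi^{(r)}_{t^*}=\frac3n\sum_{i\in\mathcal E}1\{d_i\le r\}\,Y_i\prod_{j:\,A_{ij}=1}a_j .$$

Finally, clip $\hat\psi^{(r)}_{t^*}$ to $[-1,1]$.

### 5.1 Accuracy of the procedure

**Theorem 2** (Error bounds). *Let $\theta$ satisfy (2.1) and let $D$ be admissible. For every model in $\mathcal P(\theta)$, every $t^*$ and every integer $r\ge1$,*

$$\mathbb E|\hat\beta-\beta|\lesssim\frac{\ell^{3/2}}{\sqrt B},\qquad\mathbb E\big|\hat\psi^{(r)}_{t^*}-\psi^{(r)}_{t^*}\big|\le(\Gamma\ell)^{r+1}\left(\frac1{\sqrt B}+\sqrt{\frac{(D/B)^r}{n}}\right).$$

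The proof is in Appendix B. The term $B^{-1/2}$ bounds the remaining homophily bias. The second term for $\psi^{(r)}_{t^*}$ is the cost of relying on egos whose friends are all hubs.

## 6 Optimality

Our estimators discard most of the network. The next result shows that, for the average peer effect, the discarded ties could improve the worst-case error by at most logarithmic factors.

**Theorem 3** (Lower bound). *For every $\theta$ satisfying (2.1) there are two models in $\mathcal P(\theta)$ with the following property. Every estimator $\tilde\beta$ satisfies*
$$\mathbb P\Big(|\tilde\beta-\beta|\ge\frac{c}{\ell^3\sqrt\kappa}\Big)\ge\frac13$$
*in at least one of them. The two models have the same law of $(C,T,A)$. In both, $\beta=\psi^{(r)}_{\mathbf 1}-\psi^{(r)}_{\mathbf 0}$ for all $1\le r\le\infty$.*

*Proof sketch.* We use about $5\log n$ latent traits, arranged in a chain. Treatments are visible through ties at one end of the chain, and outcomes at the other end. We choose the direct effect of a friend's treatment to cancel the association that homophily creates across a single tie. The sign of the effect can then be learned only along long paths. If each tie depends on the traits with strength $\rho$, such paths carry almost no information when $\rho^2\kappa$ is small. The full proof is in Appendix C. □

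Together the two bounds give our main result.

**Theorem 4** (Minimax rate). *For every $\theta$ satisfying (2.1),*

$$\frac1{\ell^3\sqrt\kappa}\ \lesssim\ \inf_{\tilde\beta}\ \sup_{\mathcal P(\theta)}\ \mathbb E|\tilde\beta-\beta|\ \lesssim\ \frac{\ell^2}{\sqrt\kappa}.$$

The estimator behind the upper bound uses $\theta$ only through the counting function $N$, for tuning. For power laws with exponent below three, even this knowledge is unnecessary.

**Corollary 5** (A threshold at exponent three). *Fix $\tau>2$. Let $\theta_i=\min\{\sqrt n,(n/i)^{1/(\tau-1)}\}$ and $\Delta=(\tau-1)/(\tau-2)$. The following statements hold for the class $\mathcal P(\theta)$.*

(i) *If $\tau\ge3$, the minimax error for $\beta$, and for each contrast $\psi^{(r)}_{\mathbf 1}-\psi^{(r)}_{\mathbf 0}$, is at least $c\,\ell^{-7/2}$.*

(ii) *If $\tau<3$, the minimax error for $\beta$ is $n^{-(3-\tau)/4}$ up to logarithmic factors. It is attained by $\hat\beta$ with $D=\sqrt n/\ell$. With $\hat\kappa=n^{-1}\sum_id_i^2$, the interval $\hat\beta\pm\ell^3/\sqrt{\hat\kappa}$ contains $\beta$ and has length $O(\ell^3n^{-(3-\tau)/4})$, with probability tending to one uniformly.*

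(iii) *If $\tau<3$ and $r$ is fixed, let $\chi=\max\{2,\,1+(r-1)(\tau-2)\}$ and $D=n^{1/\chi}/\ell$. For every $t^*$, with the constant and $n_0$ now depending also on $r$,*
$$\mathbb E\big|\hat\psi^{(r)}_{t^*}-\psi^{(r)}_{t^*}\big|\lesssim\ell^{r+2}\,n^{-(3-\tau)/(2\chi)}.$$
*For the contrast in (i), this exponent is optimal whenever $(r-1)(\tau-2)\le1$.*

(iv) *If $\tau<3$, take $r=\lfloor\sqrt\ell/\log\ell\rfloor$ and $D=n^{1/(2r)}$. For every $t^*$,*
$$\mathbb E\big|\hat\psi^{(r)}_{t^*}-\psi^{(\infty)}_{t^*}\big|\lesssim\big(\log\ell/\sqrt\ell\big)^{\tau-1}.$$

Theorem 4 and Corollary 5 are proved in Appendix D.

Cristali and Veitch [CV22] ask for asymptotic normality as a route to confidence intervals. Since $\kappa\le\Delta\sqrt n$, Theorem 3 rules out a root-$n$ normal approximation that holds uniformly over $\mathcal P(\theta)$, for any estimator. Part (ii) gives uniformly valid intervals without one.

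## 7 Related work

**Adjusting for latent positions.** The closest works are [MS23] and [CV22]. The latter builds on the embedding method of [VWB19]. Auerbach [Aue22] and Johnsson and Moon [JM21] control for unobserved heterogeneity in partially linear models, using networks with growing degrees. Hayes and Levin [HL26] study linear peer effects in low-rank networks. Liu [Liu26] notes that plugging in estimated positions is not justified at bounded degree. Starck [Sta25] treats sparse networks, for direct effects without interference, under homophily that sharpens as $n$ grows. We know of no published minimax rate for peer effects under latent homophily in terms of the degree distribution.

**Other routes to identification.** Egami and Tchetgen Tchetgen [ET24] identify peer effects from negative controls, assuming a bridge function and a completeness condition. Our witnesses play a similar role to their controls, but the existence of suitable weights follows from the network model. Clark [Cla26] gives sensitivity bounds that need no model of tie formation.

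**Techniques.** Weights fitted to noisy proxies of latent factors are the basis of synthetic control [ADH10]. Sup-norm balance with controlled weights is used in [Zub15; AIW18]. Our lower bound uses the information-percolation method [EKPS00; AB20], in the erasure-channel form of Polyanskiy and Wu [PW17; PW20]. Its chain of traits is modeled on the quadratic used in lower bounds for first-order optimization [Nes04]. The second moment of popularity also governs the community detection threshold in degree-corrected block models [GLM18].

## 8 Discussion

For sparse degree-corrected networks satisfying (A1)–(A3), we have shown that

1. latent homophily can be adjusted for by balancing the embeddings of popular friends;
2. the minimax error for the average peer effect is $\kappa^{-1/2}$ up to logarithms;
3. among power laws with finite mean, polynomial accuracy is possible exactly when the exponent is below three.

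Several questions remain. The bounds in Theorem 4 differ by a factor $\ell^5$, so the upper bound is informative only when $\kappa\gg\ell^4$. We have not shown that Corollary 5(iii) is sharp for large $r$, or that (iv) is sharp. The kernel in our lower bound is bipartite, and we have not studied the rate for assortative kernels alone. Finally, (A2) requires hubs and ordinary people to share a kernel, and it excludes triadic closure. These restrictions should be examined before the method is applied. We report no experiments.

## A Proof of Theorem 1

We use the matrix Bernstein inequality [Tro12, Theorem 1.6] in the following form. Let $Z_k$ be independent centered matrices with at most $n+1$ rows and columns. Suppose that $\|Z_k\|\le L$ and that $\|\sum\mathbb EZ_kZ_k^\top\|$ and $\|\sum\mathbb EZ_k^\top Z_k\|$ are at most $\sigma^2$. Then, with probability at least $1-n^{-6}$,

$$\Big\|\sum_kZ_k\Big\|\lesssim\sigma\sqrt\ell+L\ell. \tag{A.1}$$

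The event $\Omega$ is the intersection of the $O(n)$ events described below. Each fails with probability at most $n^{-6}$.

Admissibility gives $H\ge1$, so $\gamma D\le\sqrt n$. We also have $H\gamma D\le\Delta n$ and $\kappa^2\le\Delta^2n$. Hence

$$\ell^3\le B\le\min(H,D,\kappa),\qquad\frac1{\sqrt n}\le\frac1B,\qquad\frac\kappa n\le\frac{\Delta^2}B. \tag{A.2}$$

**Step 1: degrees locate the hubs.** Fix a donor or witness $v$. Given its role and $C_v$, the degree $d'_v$ is a sum of independent Bernoulli variables. Since $\mathbb EK(x,C_j)\ge2\eta^2$, its mean lies in $[\eta^2\theta_v/2,\ \Delta\theta_v/3]$.

Apply Chernoff's bound. If $\theta_v\ge\ell^2/\gamma$, then $d'_v$ is within a factor two of its mean. Otherwise $d'_v<\ell^2$. In either case the failure probability is at most $e^{-c\ell^2}$. So we may assume

$$\theta_v/\gamma\le d'_v\le\gamma\theta_v\quad\text{whenever }\max(\theta_v,d'_v)\ge\ell^2 .$$

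Let $I^-=\{i:\theta_i\ge\gamma D\}$ and $I^+=\{i:\theta_i\ge D/\gamma\}$. Then
$$\mathcal J\cap I^-\subseteq\mathcal J_D\subseteq I^+,\qquad W_0:=\mathcal W\cap I^-\subseteq\mathcal W_D\subseteq I^+ .$$
Admissibility gives $|I^+|\lesssim H$. By Chernoff's bound we may also assume that $\mathcal J\cap I^-$ and $W_0$ each have at least $H/4$ elements.

The constraints in Definition 1 now give $\alpha_j\le4\gamma\ell/H$, with support in $I^+$. This is the second claim of the theorem. It implies $\|\alpha\|_2^2\lesssim\ell^2/H$.

**Step 2: the optimal value is small.** For $w\in\mathcal W\cap I^+$, define
$$R_{w,t}(a)=\frac1{\theta_w}\sum_{j\in\mathcal J:\,T_j=t}A_{wj}a_j,\qquad R^*_{w,t}=\frac3{\theta_w}\sum_{j\in\mathcal J:\,t^*_j=t}A_{wj}.$$
Let
$$g_t(y)=\frac1n\sum_{j:\,t_j^*=t}\theta_j\big(\pi_j(y,0)+\pi_j(y,1)\big)\le\frac{2\Delta}\eta,$$
so that $\Lambda_t(x)=\int K(x,y)g_t(y)\mu(dy)$. Consider the importance weights
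$$a^\circ_j=1\{j\in\mathcal J\cap I^-\}\,\frac{3n\,g_{T_j}(C_j)}{H\theta_j\,\pi_j(C_j,T_j)}.$$
They satisfy $a^\circ_j\lesssim n/(H\theta_j)$. By Step 1 they are feasible for large $n$.

Condition on $w\in\mathcal W$ and on $C_w$. Both $R_{w,t}(a^\circ)$ and $R^*_{w,t}$ are sums over $j\ne w$ of independent nonnegative terms of size $O(1/B)$.

In the first sum, each $j\in I^-\setminus\{w\}$ contributes mean $\Lambda_t(C_w)/H$. The second sum has mean $\Lambda_t(C_w)+O(\theta_w/n)$. Both sums therefore have mean $\Lambda_t(C_w)+O(1/B)$. Since $\Lambda_t\le\Delta$, both have variance $O(1/B)$. By (A.1) we may assume that both equal $\Lambda_t(C_w)+O(\sqrt{\ell/B})$.

The objective (4.1) is the maximum of $(\theta_w/d'_w)|R_{w,t}(a)-R^*_{w,t}|$ over $t$ and $w\in\mathcal W_D$. The ratios $\theta_w/d_w'$ lie in $[1/\gamma,\gamma]$. Comparing the minimizer $a$ with $a^\circ$ gives

$$R_{w,t}(a)=\Lambda_t(C_w)+O\big(\sqrt{\ell/B}\big)\qquad\text{for all }w\in W_0 . \tag{A.3}$$

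**Step 3: removing the noise in the ties.** For $w\in W_0$ and $j\in\mathcal J\cap I^+$, let
$$U_{wj}=\frac{nA_{wj}}{\theta_w\theta_j}-K(C_w,C_j).$$
Given the roles and attributes, these entries are independent and centered. Since $\theta_w\theta_j\ge D^2$, their absolute values and variances are at most $n/D^2=H/B$. The matrix has $O(H)$ rows and columns, so (A.1) gives $\|U\|\lesssim H\sqrt{\ell/B}$.

We have $R_{w,t}(a)-\Lambda^a_t(C_w)=\sum_jU_{wj}\alpha_j1\{T_j=t\}$. Together with (A.3), this yields

$$\sum_{w\in W_0}\big(\Lambda^a_t(C_w)-\Lambda_t(C_w)\big)^2\lesssim\frac{H\ell}B+\|U\|^2\|\alpha\|_2^2\lesssim\frac{H\ell^3}B. \tag{A.4}$$

**Step 4: from the witnesses to $\mu$.** Fix $t$, and condition on the roles and the donors' attributes. Define
$$\Phi(x)=\Big(\big(K(x,C_j)/\sqrt H\big)_{j\in\mathcal J\cap I^+},\ \Lambda_t(x)\Big),$$
which satisfies $\|\Phi(x)\|^2\lesssim1$. Let $\hat\Sigma=\sum_{w\in W_0}\Phi(C_w)\Phi(C_w)^\top$, and let $\Sigma$ be its conditional mean.

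For $u>0$ put $S=(\Sigma+uI)^{-1/2}$. The matrix $S(\hat\Sigma-\Sigma)S$ is a sum of independent centered terms with $L\lesssim1/u$ and $\sigma^2\lesssim\|S\Sigma S\|/u\le1/u$. Take $u=\Gamma\ell$ with $\Gamma$ large. Then (A.1) bounds the norm of this matrix by $1/2$, which implies
$$\Sigma\preceq2\hat\Sigma+uI .$$

This inequality holds for all vectors at once. Apply it to $v=\big((\sqrt H\alpha_j1\{T_j=t\})_j,\,-1\big)$, for which $v^\top\Phi=\Lambda^a_t-\Lambda_t$ and $\|v\|^2\lesssim\ell^2$. Each $C_w$ has density at least $2\eta$ with respect to $\mu$, and $|W_0|\ge H/4$. By (A.4),
$$\frac{\eta H}2\|\Lambda^a_t-\Lambda_t\|_{L^2(\mu)}^2\le v^\top\Sigma v\lesssim\frac{H\ell^3}B+\ell^3 .$$
Since $B\le H$, the first claim follows. ∎

## B Proof of Theorem 2

**Lemma 6.** *Let $F_1,\dots,F_n$ be square-integrable functions of independent variables, each of which enters at most two of the functions. Then $\operatorname{Var}(\sum_iF_i)\le2\sum_i\operatorname{Var}(F_i)$.*

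*Proof.* Expand each $F_i$ in its orthogonal Hoeffding decomposition. For each nonempty set of variables, at most two of the $F_i$ have a nonzero component. Apply $(x+y)^2\le2x^2+2y^2$ to those components. □

**Preliminaries.** Let $\Omega'$ be the event that, for all $i$ and $t$,
$$\sum_{j\ne i:\ \theta_j\le2\Delta,\ T_j=t}K(C_i,C_j)\ge\eta^2n/4 .$$
At least $n/2$ nodes have $\theta_j\le2\Delta$. Given $C_i$, those other than $i$ contribute independent terms of mean at least $\eta^2$. Hoeffding's inequality gives $\mathbb P(\Omega')\ge1-n^{-3}$.

For these nodes $p_{ij}\le1/2$. Using Theorem 1 and (A.2), on $\Omega\cap\Omega'$ we have

$$\sum_{j:\,T_j=t}p_{ij}(1-p_{ij})\ge c\theta_i,\qquad\sum_jp_{ij}a_j\lesssim\ell\theta_i,\qquad p_{ij}a_j\lesssim\frac{\ell\theta_i}B,\qquad a_j\lesssim\frac{\ell D}B. \tag{B.1}$$

We always have $\sum_jp_{ij}\le\Delta\theta_i$ and $p_{ij}\le\theta_i/\sqrt n\le\theta_i/B$.

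The complement of $\Omega\cap\Omega'$ contributes $O(\ell/n^2)$ to the expected errors. Indeed $\sum_ja_j\le n\ell$, so $\hat\beta$ and $\beta$ are $O(n\ell)$, and $\hat\psi^{(r)}_{t^*}$ is clipped. On $\Omega\cap\Omega'$ we may ignore the clipping, which only reduces the error.

For an ego $i$, define
$$L_{i,t}=\sum_{j:\,T_j=t}p_{ij}a_j=\theta_i\Lambda^a_t(C_i),\qquad L^*_{i,t}=\sum_{j:\,t^*_j=t}p_{ij},\qquad e_i=\frac1{\theta_i}\sum_t|L_{i,t}-L^*_{i,t}| .$$
Given the variables listed in Theorem 1, an ego's attribute has density at most $2/\eta$ with respect to $\mu$. Given $C_i$ alone, $L^*_{i,t}/\theta_i$ has mean $\Lambda_t(C_i)+O(n^{-1/2})$ and variance at most $\kappa/n$. Theorem 1 and (A.2) therefore give

$$\mathbb E\big[e_i\,1_\Omega\,1\{i\in\mathcal E\}\big]\lesssim\ell^{3/2}/\sqrt B. \tag{B.2}$$

In both parts below, the target has the form $n^{-1}\sum_iF_i^*$ with $|F_i^*|\le1+d_i$, and the estimator is $3n^{-1}\sum_{i\in\mathcal E}F_i$. Their difference is

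$$\frac3n\sum_{i\in\mathcal E}(F_i-F_i^*)+\frac1n\sum_i\big(3\cdot1\{i\in\mathcal E\}-1\big)F_i^* . \tag{B.3}$$

The roles are independent of the $F_i^*$, so the second term has second moment $O(\kappa/n)=O(1/B)$.

For the first term, let $\mathbb E'$ denote expectation given the roles, all attributes and treatments, and the donor–witness ties. This conditioning fixes $a$, $\Omega$ and $\Omega'$. The variable $F_i-F_i^*$ then depends only on $\varepsilon_i$ and the ties at $i$, so Lemma 6 applies. It remains to bound conditional means and second moments on $\Omega\cap\Omega'$.

**The average peer effect.** Take
$$F_i=Y_i\sum_jA_{ij}a_j,\qquad F_i^*=\sum_jA_{ij}\,m_i(d_i,s_i-T_j+t_j^*).$$
Then $\hat\beta-\beta$ is the difference between the errors (B.3) for $t^*=\mathbf 1$ and $t^*=\mathbf 0$. Let
$$M_{ij}(t)=\mathbb E'm_i(d_i-A_{ij}+1,\ s_i-A_{ij}T_j+t),\qquad M_i(t)=\mathbb E'm_i(d_i+1,\ s_i+t).$$
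By independence of the ties,
$$\mathbb E'F_i=\sum_jp_{ij}a_jM_{ij}(T_j),\qquad\mathbb E'F_i^*=\sum_jp_{ij}M_{ij}(t^*_j).$$

We claim that $M_{ij}$ is close to $M_i$. The numbers of treated and untreated neighbors of $i$ are conditionally independent, and deleting $j$ affects only one of them. Let $Z$ be that count without $j$. The deletion changes its law by $p_{ij}\,\mathrm{TV}(Z,Z+1)$ in total variation.

A sum of independent Bernoulli variables is unimodal, so $\mathrm{TV}(Z,Z+1)=\max_k\mathbb P(Z=k)$. Its characteristic function at $u$ has modulus at most $e^{-(1-\cos u)\operatorname{Var}Z}$. Fourier inversion bounds the maximum by $O((1+\operatorname{Var}Z)^{-1/2})$, which is $O(\theta_i^{-1/2})$ by (B.1). Hence $|M_{ij}(t)-M_i(t)|\lesssim\sqrt{\theta_i/n}$.

Replacing $M_{ij}$ by $M_i$ in both sums gives
$$|\mathbb E'(F_i-F^*_i)|\le\theta_ie_i+O\big(\ell\theta_i^{3/2}/\sqrt n\big).$$
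By Cauchy–Schwarz, $n^{-1}\sum_i\theta_i^{3/2}\le\sqrt{\Delta\kappa}$. By (B.2) and (A.2), the conditional means contribute $O(\ell^{3/2}/\sqrt B)$ to the expected error.

Next, (B.1) gives $\mathbb E'(F_i-F_i^*)^2\lesssim\ell^2(\theta_iD/B+\theta_i^2)$. By Lemma 6, the first term of (B.3) has conditional variance
$$O\big(\ell^2(D/B+\kappa)/n\big)=O(\ell^2/B).$$
This proves the first bound.

**The interventional means.** Take
$$F_i=1\{d_i\le r\}\,Y_i\prod_{j:\,A_{ij}=1}a_j,\qquad F_i^*=1\{d_i\le r\}\,m_i\Big(d_i,\sum_jA_{ij}t_j^*\Big).$$
Both $\mathbb E'F_i$ and $\mathbb E'F_i^*$ have the form
$$\sum_{d\le r}\ \sum_{|S|=d}m_i\Big(d,\sum_{j\in S}t_j\Big)\,Q_S\prod_{j\in S}b_j,\qquad Q_S=\prod_{j\notin S}(1-p_{ij}).$$
Here $(b_j,t_j)$ is $(p_{ij}a_j,T_j)$ in the first case and $(p_{ij},t^*_j)$ in the second. In both cases, for $|S|=d$,
$$\sum_jb_j\le\Gamma\ell\theta_i,\qquad b_j\le\frac{\Gamma\ell\theta_i}B,\qquad Q_S\le e^{d-c\theta_i},\qquad0\le Q_S-Q_\emptyset\le Q_S\frac{d\theta_i}B.$$

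Make two replacements. Replacing $Q_S$ by $Q_\emptyset$ changes the $d$th term by at most
$$\frac{(\Gamma\ell\theta_i)^d}{d!}\,e^{d-c\theta_i}\,\frac{d\theta_i}B.$$
Replacing the sum over sets by $1/d!$ times the sum over all $d$-tuples adds the tuples with a repeated index. These contribute at most
$$\frac{(\Gamma\ell\theta_i)^d}{d!}\,e^{-c\theta_i}\,\frac{d^2}B .$$
Since $x^ke^{-cx}\le k!\,c^{-k}$, the total change is at most $(\Gamma\ell)^r/B$ after enlarging $\Gamma$. The resulting expression is
$$Q_\emptyset\sum_{d\le r}\frac1{d!}\sum_{t\in\{0,1\}^d}m_i(d,t_1+\dots+t_d)\prod_{k=1}^dL_{i,t_k},$$
with $L^*$ in place of $L$ in the second case.

By telescoping, $\sum_t|\prod_kL_{i,t_k}-\prod_kL^*_{i,t_k}|\le d(\Gamma\ell\theta_i)^{d-1}\theta_ie_i$. Therefore
$$|\mathbb E'(F_i-F_i^*)|\le\Gamma^r\ell^{r-1}e_i+(\Gamma\ell)^r/B .$$
By (B.2), the conditional means contribute at most $(\Gamma\ell)^{r+1}/\sqrt B$.

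Finally, $\sum_jp_{ij}a_j^2\lesssim\ell^2\theta_iD/B$ and $D/B\ge1$. The same expansion then gives $\mathbb E'F_i^2\le(\Gamma\ell^2D/B)^r$. Since $|F_i^*|\le1$, Lemma 6 bounds the conditional standard deviation by $(\Gamma\ell)^r\sqrt{(D/B)^r/n}$. ∎

## C Proof of Theorem 3

The following comparison is a special case of [PW17, Propositions 14 and 15]. We include its short proof.

**Lemma 7.** *Let $P,Q$ be laws on $\{\pm1\}^m$. Let $P^\rho,Q^\rho$ be the laws obtained by multiplying each coordinate by an independent sign of mean $\rho$. Let $S$ contain each coordinate independently with probability $\rho^2$, and write $P_S,Q_S$ for the marginals on $S$. Then*
$$\mathrm{KL}(P^\rho\|Q^\rho)\le\mathbb E_S\,\mathrm{KL}(P_S\|Q_S).$$

*Proof.* The divergence between signs of means $x$ and $y$ is $\int_x^y(s-x)/(1-s^2)\,ds$. For means $\rho x$ and $\rho y$ it is $\rho^2\int_x^y(s-x)/(1-\rho^2s^2)\,ds$, which is at most $\rho^2$ times as large.

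Let $X$ be one coordinate, $\tilde X$ its noisy version, and $Z$ any other observations that do not involve this noise. Write $\mathrm{KL}(\cdot)$ for the divergence between the two laws of the listed variables. The chain rule gives
$$\mathrm{KL}(Z,\tilde X)\le(1-\rho^2)\,\mathrm{KL}(Z)+\rho^2\,\mathrm{KL}(Z,X).$$
Apply this to each coordinate in turn. □

**The two models.** Let
$$k=\lceil5\ell\rceil,\qquad\rho=\sqrt{c_0/\kappa},\qquad b=\frac\rho{40k^3},$$
where $c_0\le1/4$ is a small constant chosen below. For each node $i$, independently draw

- a side, *left* or *right*, by a fair coin;
- a fair sign $u_i=2T_i-1$;
- a vector $x_i$ uniform on $\{\pm1\}^k$;
- a vector $\xi_i\in\mathbb R^k$ with density $2^{-k}e^{-\|\xi\|_1}$.

A left node has attribute $(\text{left},x_i)$. A right node has attribute $(\text{right},z_i)$, where $z_{i,a}=\xi_{i,a}+u_i/(2k)$ for $a=1,\dots,k$.

The densities of $z_i$ under the two treatments have ratio between $1/e$ and $e$. So $\mathbb P(T_i=1\mid C_i)\in[1/4,3/4]$, and (A1) holds with $\mu$ the law of $C_i$.

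Let $h(x,z)$ be the number
$$\frac1{10k}\sum_{a=1}^kx_a(z_a-z_{a-1}),\qquad z_0:=0,$$
clipped to $[-1,1]$. Set $K=(1+\rho h(x,z))/2$ between opposite sides and $K=0$ within a side. Then $\int K(\cdot,y)\mu(dy)\ge1/8$, so (A2) holds.

The two models are indexed by $\omega\in\{\pm1\}$ and differ only in their outcomes. Call a left node of degree one a *leaf*. Nodes that are not leaves have $Y_i=0$. A leaf $i$ with neighbor $j$ has $Y_i\in\{\pm1\}$ with mean
$$\phi_j(x_i)=\omega\Big(\frac1{2k}\sum_ax_{i,a}-b\,u_j\Big).$$
Since $u_j=2s_i-1$, this satisfies (A3). If $N_1$ is the number of leaves, then for every $r\ge1$,

$$\beta=\psi^{(r)}_{\mathbf 1}-\psi^{(r)}_{\mathbf 0}=-2\omega bN_1/n . \tag{C.1}$$

**Step 1: truncation.** Since $\mathbb Ee^{\|\xi_i\|_1/2}=2^k$, we have $\mathbb P(\|\xi_i\|_1>4k)\le e^{-k}$. In Steps 2 and 3 we condition on $\|\xi_i\|_1\le4k$ for all $i$. This changes each model by at most $n^{-4}$ in total variation. Let $P_\omega$ be the resulting law of the data $(A,T,Y)$.

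After conditioning, the variables drawn above remain independent. The law of $\xi_i$ is invariant under changing the sign of any one coordinate. No clipping occurs, so with $\xi_{j,0}:=0$,

$$h(x_i,z_j)=\frac1{10k}\Big(\frac{u_j}{2k}x_{i,1}+\sum_{a=1}^kx_{i,a}(\xi_{j,a}-\xi_{j,a-1})\Big). \tag{C.2}$$

**Step 2: integrating out the leaves' attributes.** Let $\mathcal G$ be generated by the sides, the treatments and the $\xi_j$. Given $\mathcal G$, the triples consisting of $x_i$, the neighborhood of $i$ and $Y_i$ are independent across left nodes $i$.

Put $q_{ij}=\theta_i\theta_j/n\le1$. Given $\mathcal G$, the probability that $x_i=x$ and that $j$ is the only neighbor of $i$ equals $v_{ij}V_{ij}(x)\nu_j(x)$, where
$$v_{ij}=\frac{q_{ij}}2\prod_{j'}\Big(1-\frac{q_{ij'}}2\Big),\qquad V_{ij}(x)=\prod_{j'}\Big(1-\frac{q_{ij'}}{2-q_{ij'}}\,\rho h(x,z_{j'})\Big),\qquad\nu_j(x)=\frac{1+\rho h(x,z_j)}{2^k}.$$
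The products run over right nodes $j'\ne j$. Since $h$ is linear in $x$, $\nu_j$ is a probability measure. A telescoping sum gives

$$\int\phi_j\,d\nu_j=\omega\Big(\frac{\rho z_{j,k}}{20k^2}-bu_j\Big)=\omega\rho\zeta_j,\qquad\zeta_j:=\frac{\xi_{j,k}}{20k^2},\qquad|\zeta_j|\le\frac15 . \tag{C.3}$$

The friend's treatment has cancelled. Let $Q_\omega$ be the law of the data when, given $\mathcal G$ and $A$, the leaves' outcomes are instead independent signs with the means (C.3). We show that $P_\omega$ is close to $Q_\omega$.

Fix $i$ and $j$, and drop these indices. The true conditional mean of the outcome is $y=\int\phi V\,d\nu/\int V\,d\nu$. Let $y'=\int\phi\,d\nu$ and $\delta^2=\int(V-1)^2d\nu$. Then
$$y-y'=\int(\phi-y)(V-1)\,d\nu,$$
so $|y-y'|\le2\min(\delta,1)$. Since $\int V\,d\nu\le1+\delta$, it follows that $(y-y')^2\int V\,d\nu\le8\delta^2$.

Given the sides, the $z_{j'}$ are independent and centered. For each fixed $x$, therefore, $\mathbb EV(x)=1$ and
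$$\mathbb EV(x)^2\le\exp\Big(\rho^2\sum_{j'}q_{ij'}^2\Big)\le\exp(c_0\theta_i^2/n)\le1+2c_0\theta_i^2/n .$$
As $V$ does not involve $z_j$, we get $\mathbb E[\delta^2\mid\text{sides}]\le2c_0\theta_i^2/n$.

Averaging over the sides of the other nodes, and using $\sum_jq_{ij}\ge\theta_i$,
$$\mathbb E\sum_{j\text{ right}}v_{ij}=\sum_{j\ne i}\frac{q_{ij}}4\prod_{j'\ne i,j}\Big(1-\frac{q_{ij'}}4\Big)\le\frac{\Delta\theta_i}4e^{-(\theta_i-2)/4}.$$
The divergence between signs of means $y$ and $y'$ is at most $(y-y')^2/(1-y'^2)\le2(y-y')^2$. The chain rule and data processing now give

$$\mathrm{KL}(P_\omega\|Q_\omega)\le\sum_i\frac{32c_0\theta_i^2}n\cdot\frac{\Delta\theta_i}4e^{-(\theta_i-2)/4}\le\Gamma c_0, \tag{C.4}$$

where $\Gamma$ does not depend on $c_0$.

**Step 3: comparing $Q_{+1}$ and $Q_{-1}$.** We can generate $Q_\omega$ as follows.

1. Declare each left–right pair $e=(i,j)$ a *candidate*, independently with probability $q_{ij}$.
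2. For each candidate, draw conditionally independent signs $X_e$ and $X'_e$ with means $h(x_i,z_j)$ and $\omega\zeta_j$.
3. Multiply each sign by an independent sign of mean $\rho$, obtaining $\tilde X_e$ and $\tilde X'_e$.
4. Keep $e$ as a tie if $\tilde X_e=1$. A leaf whose tie is $e$ receives the outcome $\tilde X'_e$.

Condition on the sides, treatments and candidates, whose law does not depend on $\omega$. By Lemma 7, it suffices to bound the expected divergence when each $X_e$ and each $X'_e$ is revealed without noise, independently with probability $\rho^2$.

Let $F$ and $F'$ be the sets of pairs at which $X_e$ and $X'_e$, respectively, are revealed. The probability that the revealed signs equal $(\sigma_e)$ and $(\sigma'_e)$ is

$$2^{-|F|-|F'|}\ \mathbb E_{x,\xi}\prod_{e=(i,j)\in F}\big(1+\sigma_eh(x_i,z_j)\big)\prod_{e=(i,j)\in F'}\big(1+\omega\sigma'_e\zeta_j\big). \tag{C.5}$$

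A *trail* is a walk with distinct edges. We claim that (C.5) does not depend on $\omega$ unless $F$ contains a trail of length $k$.

Expand (C.5) into monomials using (C.2). Up to coefficients, each pair in $F$ contributes one of
$$1,\qquad x_{i,1},\qquad x_{i,a}\xi_{j,a},\qquad x_{i,a}\xi_{j,a-1}.$$
Each pair in $F'$ contributes $1$ or $\omega\xi_{j,k}$. By sign symmetry, a monomial has nonzero mean only if every variable occurs in it an even number of times. It depends on $\omega$ only if it has an odd number of factors $\omega\xi_{j,k}$.

Suppose a monomial has both properties. Form a graph on its variables, with one edge for each bilinear factor. Every variable occurs an even number of times, so each connected component carries an even number of linear factors. Some component carries an odd number of factors $\omega\xi_{j,k}$, and hence also carries a factor $x_{i,1}$. That component contains a path from some $x_{i,1}$ to some $\xi_{j,k}$.

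Give $x_{i,a}$ level $2a-1$ and $\xi_{j,a}$ level $2a$. Each edge changes the level by one, so the path has at least $2k-1$ edges. These edges come from distinct pairs in $F$, and the pairs form a trail. This proves the claim.

Given the sides, pairs belong to $F$ independently, with probabilities at most $\rho^2q_{ij}$. So the probability of a trail of length $k$ is at most
$$\sum_{i_0,\dots,i_k}\ \prod_{a=1}^k\frac{\rho^2\theta_{i_{a-1}}\theta_{i_a}}n\le\Delta^2n\rho^{2k}\kappa^{k-1}\le\Delta^2nc_0^k\le\Delta^2n^{-4}.$$
In all cases, $|\zeta_j|\le1/5$ implies that the log ratio of (C.5) under the two values of $\omega$ is at most $|F'|\log(3/2)\le n^2$. Hence

$$\mathrm{KL}(Q_{+1}\|Q_{-1})\le\Delta^2n^{-2}. \tag{C.6}$$

**Step 4: conclusion.** Combine Step 1, (C.4), (C.6) and Pinsker's inequality. For $c_0$ small enough, the laws of the data in the two original models are within total variation $1/4$. For any estimator $\tilde\beta$, one of the two models therefore has $\mathbb P(\omega\tilde\beta\ge0)\ge3/8$.

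With probability $1-o(1)$, there are at least $n/4$ right nodes and at least $n/8$ left nodes with $\theta_i\le2\Delta$. Each such left node has $1/16\le\sum_jp_{ij}\le2\Delta^2$ and $\max_jp_{ij}\le1/2$. Given the attributes, it is thus a leaf with probability at least $c$. Lemma 6 and Chebyshev's inequality give $N_1\ge cn$ with probability $1-o(1)$.

When $N_1\ge cn$ and $\omega\tilde\beta\ge0$, (C.1) gives $|\tilde\beta-\beta|\ge2cb\gtrsim\ell^{-3}\kappa^{-1/2}$. For large $n$ this has probability at least $1/3$. ∎

## D Proofs of Theorem 4 and Corollary 5

**Theorem 4.** The lower bound follows from Theorem 3.

For the upper bound, let $x_*$ maximize $x^2N(x)/n$, and let $\kappa_*\ge1$ be the maximum. Then
$$\kappa=\frac1n\int_0^{\sqrt n}2xN(x)\,dx\le1+\kappa_*\ell\le2\kappa_*\ell .$$
Take $D=x_*/\gamma$. Maximality gives $N(D/\gamma)\le\gamma^4N(x_*)=\gamma^4H$. Moreover $B=\kappa_*/\gamma^2\ge\kappa/(2\gamma^2\ell)$.

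If $\kappa\ge2\gamma^2\ell^4$, this threshold is admissible, and Theorem 2 gives error $O(\ell^2/\sqrt\kappa)$. Otherwise the estimator $0$ suffices, because $\mathbb E|\beta|\le2\Delta^2\lesssim\ell^2/\sqrt\kappa$. ∎

**Corollary 5.** The sequence satisfies (2.1), and $N(x)=\lfloor nx^{1-\tau}\rfloor$ for $1\le x\le\sqrt n$. Hence $\kappa$ has order $1$ if $\tau>3$, order $\ell$ if $\tau=3$, and order $n^{(3-\tau)/2}$ if $\tau<3$. Theorem 3 gives (i) and the optimality claims in (ii) and (iii).

Now let $\tau<3$. On $[1,\sqrt n]$ we have $N(x)\ge nx^{1-\tau}/2$. So every $D\le\sqrt n/\gamma$ with $D^{3-\tau}\ge\Gamma\ell^3$ is admissible, and
$$B\asymp D^{3-\tau},\qquad D/B\asymp D^{\tau-2}.$$
For large $n$ this covers the thresholds in (ii)–(iv).

*(ii)* For $D=\sqrt n/\ell$ we have $B\gtrsim\kappa/\ell$, so $\mathbb E|\hat\beta-\beta|\lesssim\ell^2/\sqrt\kappa$. Also $\mathbb E\hat\kappa\lesssim\kappa$. By Markov's inequality, with probability $1-O(\ell^{-1/2})$ we have both $|\hat\beta-\beta|\le\ell^{5/2}/\sqrt\kappa$ and $\hat\kappa\le\ell\kappa$. This gives coverage.

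The number of nodes with $\theta_i=\sqrt n$ has order $\kappa$. By Chernoff's bound, with probability $1-o(1)$ they all have degree at least $c\sqrt n$. Then $\hat\kappa\gtrsim\kappa$, which gives the length.

*(iii)* We have $B(D/B)^r\asymp D^{1+(r-1)(\tau-2)}\le n$. The second term in the bound of Theorem 2 is therefore at most a constant times the first. The claim follows from $B^{-1/2}\lesssim\ell\,n^{-(3-\tau)/(2\chi)}$.

*(iv)* For large $n$,
$$(\Gamma\ell)^{r+1}\le e^{2\sqrt\ell},\qquad B^{-1/2}\lesssim e^{-(3-\tau)\sqrt\ell\,(\log\ell)/4},\qquad(D/B)^r\le\Gamma^r\sqrt n .$$
Theorem 2 thus gives $\mathbb E|\hat\psi^{(r)}_{t^*}-\psi^{(r)}_{t^*}|\le e^{-\sqrt\ell}$.

Given the attributes, $d_i$ is a sum of independent Bernoulli variables with mean at most $\Delta\theta_i$. Chernoff's bound gives $\mathbb P(d_i>r)\le2^{-r}$ whenever $\theta_i\le r/(6\Delta)$. Therefore
$$\mathbb E\big|\psi^{(r)}_{t^*}-\psi^{(\infty)}_{t^*}\big|\le\frac1n\sum_i\mathbb P(d_i>r)\le\frac{N(r/(6\Delta))}n+2^{-r}\lesssim r^{1-\tau}.$$
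Adding the two bounds proves (iv). ∎
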